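# Ordering Known Rules into a Decision List: Tight Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxDL problem asks for an ordering of $n$ given rules that annotates as many of $m$ training instances correctly as possible. Chakravarthy et al. (2008) reduced maximum independent set to this problem, with $m=n$, and so ruled out approximation within $m^{1-\epsilon}$. We show that the right factor is $m/(\log m)^{1+o(1)}$. A deterministic algorithm achieves $O(m/\log m)$. Conversely, suppose that 3SAT needs randomized time $2^{N^{1-o(1)}}$. Then no polynomial-time algorithm can guarantee even $(\log m)^{1+\epsilon}$ correct annotations on inputs where some ordering is correct on 99% of the instances. We give similarly matching bounds at other levels of accuracy. Under weaker assumptions we also prove hardness for almost perfectly annotatable inputs, in terms of both $m$ and $n$.

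## 1 Introduction

Annotators and classifiers for text are often built from rules written by domain experts. Several rules may apply to one instance and disagree about its label. A decision list (Rivest, 1987) settles such conflicts by ranking the rules and letting the first applicable rule decide. The quality of the system then depends on the ranking.

Chakravarthy et al. (2008) formalized the choice of the ranking as the MaxDL problem. Their reduction turns a graph on $n$ vertices into an input with $n$ rules and $m=n$ instances, whose optimum is the independence number of the graph. With the theorem of Zuckerman (2006), this makes the factor $m^{1-\epsilon}$ NP-hard. The strongest published bound for independent set that we know of is due to Khot and Ponnuswami (2006). It raises the factor to $m/2^{(\log m)^{3/4+\epsilon}}$, unless NP has randomized quasi-polynomial algorithms. Chalermsook et al. (2013) proved time-approximation tradeoffs for independent set and the related semi-induced matching problem. For two classes, Feldman et al. (2012) showed that it is NP-hard to find a decision list of accuracy $1/2+\epsilon$ when accuracy $1-\epsilon$ is attainable.

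The reduction from independent set has two limitations. Its hard inputs have very low optimal accuracy, whereas a useful rule set is mostly right when properly ordered. It also cannot give a factor beyond $O(m(\log\log m)^2/\log^3 m)$, because independent set can be approximated that well (Feige, 2004).

In this paper, we give a reduction that overcomes both limitations. Table 1 lists the resulting gaps. The first row is the main result. It is tight up to the $\epsilon$ in the exponent of the logarithm, since we also give an $O(m/\log m)$-approximation algorithm.

| Assumption | Hard to tell $\mathrm{OPT}\ge(1-\eta)m$ from | Result |
|---|---|---|
| 3SAT needs randomized time $2^{N^{1-o(1)}}$ | $\mathrm{OPT}\le(\log m)^{1+\epsilon}$ | Corollary 1 |
| $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$ | $\mathrm{OPT}\le 2^{(\log m)^{\epsilon}}$, with $n=m^{1+o(1)}$ | Theorem 4 |
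| $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | $\mathrm{OPT}\le m^{\epsilon}$ | Theorem 3 |

Table 1: Hardness results, for all constants $\eta,\epsilon\in(0,1)$.

We also determine how the difficulty depends on the attainable accuracy $p$. For $p$ ranging from nearly $0$ to nearly $1$, the number of correct annotations that can be guaranteed in polynomial time is
$$\frac{(\log(m+n))^{1+o(1)}}{\ln(1/p)}.$$
Corollary 2 and Theorem 2 make this precise.

The first two gaps in Table 1 cannot be expected to be NP-hard, as exhaustive search decides them in quasi-polynomial and subexponential time respectively. Our tight factor is in terms of $m$, and the hard inputs for it have up to $2^{(\log m)^{1+\epsilon}}$ rules. In terms of $n$ alone we obtain the factor $n/2^{(\log n)^{2/3+\epsilon}}$, again at accuracy $1-\eta$. We do not claim that this last factor is tight.

The proofs build on several known ideas. Making one object for each accepting view of a test goes back to Feige et al. (1996), and sampling the tests at random to Zuckerman (1996). Tests that read a large random part of a formula appear in Chalermsook et al. (2017). Lemma 3 is a container argument in the style of Kleitman and Winston (1982), run with the halving technique of Littlestone (1988). Its closest relatives are the container lemma for satisfiability of Blais and Seth (2024) and the subsampling theorems of Feige and Schechtman (2002) and Barak et al. (2011). The algorithm combines the consistency procedure of Rivest (1987) with the partitioning method of Halldórsson (2000).

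We fix notation in §2, prove the hardness result in §3, give the algorithm in §4 and conclude in §5. The appendix treats the weaker assumptions.

## 2 Problem Definition and Notations

**MaxDL problem.** An input has a set $\mathcal T$ of $m$ instances, each with an actual annotation, and $n$ rules. A rule consists of a subset of $\mathcal T$, which it *covers*, and a predicted annotation. A *decision list* is an ordering of the rules. An instance is *happy* if some rule covers it and the first such rule predicts its actual annotation. The goal is to maximize the number of happy instances.

**Notations.** We write $\mathrm{OPT}$ for the maximum and put $S=m+n$, so the input length is polynomial in $S$. Logarithms are to base 2 unless written $\ln$.

**Hypothesis.** The *size* of a CNF formula is its total number of variables and clauses. Our main assumption is the randomized form of the Satisfiability Hypothesis (see Brunner et al., 2026). We use neither the Exponential Time Hypothesis nor its gap version.

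> **SH.** For no $\beta>0$ does a bounded-error randomized algorithm decide satisfiability of 3CNF formulas of size $N$ in time $2^{O(N^{1-\beta})}$.

A *$(\gamma,d)$-formula* of size $N$ is a 3CNF formula in which each variable occurs at most $d$ times. It comes with the promise that either it is satisfiable or every assignment falsifies at least $\gamma N$ clauses.

We use the nearly linear PCP theorem (Dinur, 2007), followed by the degree reduction of Papadimitriou and Yannakakis (1991). Together they give constants $\gamma\in(0,1)$ and $d\ge3$, and a polynomial-time reduction preserving satisfiability, from 3CNF formulas of size $N_0$ to $(\gamma,d)$-formulas of size at most $N_0\,\mathrm{polylog}\,N_0$.

## 3 Hardness and Inapproximability

In this section we prove the following unconditional theorem and then derive the inapproximability results from it.

**Theorem 1** *For all $\gamma\in(0,1)$ and $d\ge 3$ there are a constant $C$ and a randomized reduction as follows. It takes a $(\gamma,d)$-formula $\varphi$ of size $N$, a rational $\delta\in(0,1]$, and integers $1\le k<m$ such that*
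$$\delta^4N\ \ge\ C H^2(H^2+\log m),\qquad\text{where } H=\Big\lceil\log\frac{Nm}{m-k}\Big\rceil. \tag{1}$$
*In time $2^{O(\delta N)}$ it outputs a MaxDL input with $m$ instances and $n=2^{\lceil 19\delta N\rceil}\ge m$ rules.*

1. *If $\varphi$ is satisfiable, then $\mathrm{OPT}\ge k$ with probability at least $1/2$.*
2. *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}\le CN/\ln(m/k)$ with probability at least $0.99$.*

### 3.1 A Reduction Framework

A *test system* consists of a set $P$ of *positions*, each taking values in $\{0,1\}^b$, and a distribution over *tests*. A test specifies a set $Q\subseteq P$ of at most $q$ positions and a family of assignments to $Q$, called its *views*. An assignment to $P$ *passes* the test if its restriction to $Q$ is a view.

A *menu system of width $M$* gives each position $u$ a set $\mathcal M(u)$ of at most $M$ values. A view $\alpha$ *strays* at $u$ if $\alpha(u)\notin\mathcal M(u)$. The test system is *$(M,r,s)$-sound* if, for every menu system of width $M$, the probability that a random test has a view straying at fewer than $r$ positions is at most $s$.

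Figure 1 turns a test system into a MaxDL input. Each instance objects to only a few random values. Rules that use one value per position therefore spoil few instances, while rules that use many values spoil almost all of them.

> Given a test system, an integer $m$ and a rate $\rho\in(0,1)$:
>
> 1. Draw $m$ independent tests, with position sets $Q_1,\dots,Q_m$.
> 2. For each $j$, form $F_j\subseteq Q_j\times\{0,1\}^b$ by including every pair independently with probability $\rho$.
> 3. Create instances $t_1,\dots,t_m$ with distinct actual annotations $a_1,\dots,a_m$.
> 4. For each view $\alpha$ of test $j$, create a rule $R_{j,\alpha}$ predicting $a_j$. It covers $t_j$. For $i\ne j$, it covers $t_i$ exactly when $(u,\alpha(u))\in F_i$ for some $u\in Q_j$.

Figure 1: From a test system to a MaxDL input.

**Lemma 1** *The input built in Figure 1 has the following properties.*

*(a) If some assignment passes a random test with probability at least $c$, then $\mathrm{OPT}$ stochastically dominates the binomial distribution $\mathrm{Bin}(m,c(1-\rho)^q)$.*

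*(b) Suppose that the system is $(M,r,s)$-sound, and that $z>0$ satisfies*
$$m\Big(s+\binom qr e^{-\rho Mr}\Big)\le 2^{-z}.$$
*Then $\mathrm{OPT}<\big((b+1)M|P|+7\big)/z$ with probability at least $0.99$.*

**Proof:** (a) Let $f$ be the assignment. Begin the list with the rules $R_{j,f|_{Q_j}}$ for all tests $j$ that $f$ passes. Suppose that $f$ passes test $j$ and that $F_j$ contains no pair $(u,f(u))$. Then the only one of these rules covering $t_j$ is its own, so $t_j$ is happy. These events are independent over $j$, and each has probability at least $c(1-\rho)^q$.

(b) Fix a menu system $\mathcal M$ of width $M$. Say that $j$ *misses* a position $u\in Q_j$ if $|\mathcal M(u)|=M$ and $F_j$ is disjoint from $\{u\}\times\mathcal M(u)$. Call $j$ *plausible* if test $j$ has a view straying at fewer than $r$ positions, or if $j$ misses at least $r$ positions.

The indices are plausible independently, each with probability at most $s+\binom qr(1-\rho)^{Mr}\le 2^{-z}/m$. Hence at least $K$ of them are plausible with probability at most $2^{-zK}$. There are at most $(2^b+1)^{M|P|}\le2^{(b+1)M|P|}$ menu systems. Take $K=\lceil((b+1)M|P|+7)/z\rceil$. With probability at least $1-2^{-7}$, every menu system has fewer than $K$ plausible indices.

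It remains to show that every decision list $L$ has a menu system for which all happy instances have plausible indices. Scan $L$ from the start. Let $\mathcal M(u)$ hold the first $M$ distinct values that the views of the rules give to $u$, or all of them if there are fewer.

Let $t_j$ be happy. The first rule covering it is some $R_{j,\alpha}$. If $\alpha$ strays at $u$, then $\mathcal M(u)$ was filled with $M$ values by rules preceding $R_{j,\alpha}$. None of those rules covers $t_j$, so $j$ misses $u$. Thus either $\alpha$ strays at fewer than $r$ positions or $j$ misses at least $r$ positions. In both cases $j$ is plausible. □

### 3.2 Bundles

The bound in Lemma 1 is proportional to the total length $b|P|$. We therefore need soundness against wide menus while keeping this length $O(N)$. We obtain it by grouping the variables and clauses of $\varphi$.

Consider the incidence graph of $\varphi$, which joins each clause to its variables. It has $N$ vertices and maximum degree at most $d$.

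**Lemma 2** *Let $g$ be a positive integer with $2d^2g^2<N$. In polynomial time the vertices can be partitioned into $B=2\lceil 2N/g\rceil$ possibly empty bundles of size at most $g$, half of them for variables and half for clauses, so that at most one edge joins any two bundles.*

**Proof:** Insert the vertices one at a time. For a vertex $v$, exclude the bundles on its side that

- are full,
- contain a vertex sharing a neighbor with $v$, or
- are already joined to a bundle containing a neighbor of $v$.

This excludes at most $N/g+d^2+d^2g<2N/g$ bundles, so $v$ can be placed. The second exclusion ensures that the neighbors of any vertex lie in distinct bundles. The third then ensures that placing $v$ creates no repeated edge between bundles. □

Note that $4N/g\le B\le5N/g$.

The bundles will be our positions, with $b=3g$. A value of a variable bundle gives a bit to each of its variables, and hence to each edge at these variables. A value of a clause bundle gives a bit to each edge at its clauses. Unused bits are ignored. A value of a clause bundle is *legal* if every clause in the bundle is satisfied by the bits on its own edges.

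An assignment to a set $D$ of bundles is *consistent* if its clause bundles have legal values and every edge with both ends in $D$ gets the same bit from both ends.

Put $\mu=\gamma/(10d)$. The next lemma says that consistent assignments drawn from menus must avoid one of a small number of large sets.

**Lemma 3** *Let $\varphi$ be unsatisfiable and let $\mathcal M$ be a menu system of width $M$. Let $0<\kappa\le1$ and $\ell=\lfloor\log M\rfloor+1$, and suppose that $g\ge5\ell^2/(\gamma\kappa^2)$. Then there is a family $\mathcal Z$ of at most $e^{2\kappa B}$ sets, each containing at least $\mu B$ bundles, with the following property. Whenever a set $D$ of bundles has a consistent assignment with all values in the menus, $D$ is disjoint from some $Z\in\mathcal Z$.*

**Proof:** Put $\Delta=\gamma g/5$ and $w=B\ell/\Delta$, so that $w\le\kappa^2B/\ell$. A *fingerprint* $\psi$ assigns menu values to at most $w$ clause bundles. We define one set $Z_\psi$ for each fingerprint.

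For a variable bundle $u$, let $V_\psi(u)$ consist of the values in $\mathcal M(u)$ that agree with $\psi$ on all edges between $u$ and the domain of $\psi$. Call $u$ *live* if $V_\psi(u)\neq\emptyset$, and *dead* otherwise. Let $\sigma_\psi$ give each variable in a live bundle $u$ its majority bit over $V_\psi(u)$. Ties, and variables in dead bundles, get $0$.

A *conflict* of a value of a clause bundle is an edge to a live bundle on which that value disagrees with $\sigma_\psi$. Let $Z_\psi$ consist of the dead bundles, together with the clause bundles all of whose legal values have at least $\Delta$ conflicts.

*The family is small.* We have $\ln(M/\kappa)\le\ell+\ln(1/\kappa)\le\ell/\kappa$. So the number of fingerprints is at most
$$\sum_{i\le w}\binom BiM^i\ \le\ (M/\kappa)^w(1+\kappa)^B\ \le\ e^{2\kappa B}.$$

*Each set is large.* The assignment $\sigma_\psi$ falsifies at least $\gamma N$ clauses. At most $dg|Z_\psi|$ clauses lie in a bundle of $Z_\psi$ or have a variable in a dead bundle.

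Each clause bundle outside $Z_\psi$ has a legal value with fewer than $\Delta$ conflicts. Every remaining falsified clause in that bundle contributes a conflict to this value. The remaining falsified clauses therefore number at most $\Delta B/2\le\gamma N/2$. It follows that
$$|Z_\psi|\ \ge\ \frac{\gamma N}{2dg}\ \ge\ \mu B.$$

*Each $D$ avoids a set.* Let $\alpha$ be a consistent assignment to $D$ with values in the menus. Start with the empty $\psi$. While some clause bundle $a\in D$ has a value $\alpha(a)$ with at least $\Delta$ conflicts, add $a$ to $\psi$ with that value. A bundle already in $\psi$ has no conflicts, so it is not chosen again.

By Lemma 2, the conflicts of $\alpha(a)$ lead to distinct live bundles $u$. For each of them, $\alpha(a)$ disagrees with a majority bit, so the step at least halves $V_\psi(u)$. A set of size at most $M$ is empty after $\ell$ halvings. Hence the process stops within $B\ell/\Delta=w$ steps, and the final $\psi$ is a fingerprint.

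At that point every clause bundle in $D$ has a legal value with fewer than $\Delta$ conflicts. Every variable bundle $u\in D$ is live, because consistency gives $\alpha(u)\in V_\psi(u)$. Thus $D\cap Z_\psi=\emptyset$. □

### 3.3 The Reduction

**Proof of Theorem 1:** Implicit constants depend only on $\gamma$ and $d$. Put
$$\lambda=\ln\frac mk,\qquad \kappa=\frac{\mu\delta}{32},\qquad g=\Big\lceil\frac{20H^2}{\gamma\kappa^2}\Big\rceil=\Theta(H^2/\delta^2).$$
For $C$ large enough, (1) gives $2d^2g^2<N$, $g\le\delta N$ and $\log m\le\delta N$. Form the bundles of Lemma 2 and let $q=\lceil\delta B\rceil$. Since $q\ge4\delta N/g=\Omega(\delta^3N/H^2)$, condition (1) also gives
$$\mu q/32\ \ge\ \ln(2m). \tag{2}$$

A test is a uniformly random set $Q$ of $q$ bundles. Its views are the consistent assignments to $Q$. Choose a power of two $\rho$ in $[\lambda/(8q),\lambda/(2q)]$. As $\lambda\le\ln m\le q$, we have $\rho\le1/2$. Apply Figure 1.

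Since $gq\le5\delta N+g\le6\delta N$, there are at most $m2^{3gq}\le2^{19\delta N}$ rules. Add rules covering nothing to reach the stated number. The construction takes time $2^{O(\delta N)}$.

*Satisfiable case.* A satisfying assignment gives values to the bundles that pass every test. Moreover
$$(1-\rho)^q\ge e^{-2\rho q}\ge e^{-\lambda}=k/m.$$
By Lemma 1(a), $\mathrm{OPT}$ dominates $\mathrm{Bin}(m,k/m)$. A binomial distribution with integer mean has that mean as its median (Kaas and Buhrman, 1980). So $\mathrm{OPT}\ge k$ with probability at least $1/2$.

*Unsatisfiable case.* Put
$$r=\Big\lceil\frac{\mu q}2\Big\rceil,\qquad M=\Big\lceil\frac4{\mu\rho}\Big\rceil\le\frac{40q}{\mu\lambda}.$$
From $q\le5N$ and $\lambda\ge(m-k)/m$ we get $M\le(200/\mu)2^H$. Also $H\ge\log N\ge\log C$. Thus $\ell=\lfloor\log M\rfloor+1\le2H$ for $C$ large, and Lemma 3 applies.

Fix a menu system of width $M$ and let $\mathcal Z$ be its family. Suppose that $Q$ has a view straying at fewer than $r$ positions. The positions where it does not stray avoid some $Z\in\mathcal Z$. Hence $|Q\cap Z|\le r-1<\mu q/2$.

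For a fixed $Z$, the mean of $|Q\cap Z|$ is at least $\mu q$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), so $|Q\cap Z|<\mu q/2$ has probability at most $e^{-\mu q/8}$. As $2\kappa B\le\mu q/16$, a union bound shows that the system is $(M,r,e^{-\mu q/16})$-sound.

Next, $\rho Mr\ge2q$, so $\binom qre^{-\rho Mr}\le e^{-q}$. By (2),
$$m\big(e^{-\mu q/16}+e^{-q}\big)\ \le\ 2m\,e^{-\mu q/16}\ \le\ 2^{-\mu q/32}.$$
Apply Lemma 1(b) with $z=\mu q/32$. With probability at least $0.99$,
$$\mathrm{OPT}<\frac{(3g+1)MB+7}{\mu q/32}=O\Big(\frac{NM}q\Big)=O\Big(\frac N\lambda\Big).\qquad\square$$

### 3.4 Inapproximability

**Corollary 1** *Assume SH and let $\eta,\epsilon\in(0,1)$. No randomized polynomial-time algorithm distinguishes $\mathrm{OPT}\ge(1-\eta)m$ from $\mathrm{OPT}\le(\log m)^{1+\epsilon}$, even on inputs with $\log S\le(\log m)^{1+\epsilon}$. In particular, MaxDL cannot be approximated within $m/(\log m)^{1+\epsilon}$.*

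**Proof:** Choose $\beta>0$ with $(1-5\beta)(1+\epsilon)>1$. Convert a 3CNF formula of size $N_0$ into a $(\gamma,d)$-formula of size $N\le N_0\,\mathrm{polylog}\,N_0$. Take
$$\delta=1/\lceil N^\beta\rceil,\qquad \log m=\lceil N^{1-5\beta}\rceil,\qquad k=\lceil(1-\eta)m\rceil.$$
Then $H=O(\log N)$, so (1) holds for large $N$. Both $\log S$ and the bound $CN/\ln(m/k)$ are $O(N)$, which is $o((\log m)^{1+\epsilon})$.

Run the supposed algorithm on the output of Theorem 1, with its error reduced to $0.01$. It accepts with probability at least $0.49$ for satisfiable formulas and at most $0.02$ for unsatisfiable ones. A constant number of repetitions decides satisfiability in time $2^{O(N_0^{1-\beta/2})}$, contradicting SH. The last statement follows by using $\eta=1/2$ and $\epsilon/2$ in place of $\epsilon$. □

The same reduction handles accuracies that tend to $0$ or to $1$.

**Corollary 2** *Assume SH and let $\epsilon\in(0,1)$. Let $k=k(m)$ be a polynomial-time computable integer with $\log^{11}m\le k\le m-\log^{11}m$ for large $m$. Consider inputs with $\mathrm{OPT}\ge k$ and $\log S\le\log^5m$. No randomized polynomial-time algorithm finds, on all large such inputs, a list with at least $(\log S)^{1+\epsilon}/\ln(m/k)$ happy instances.*

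The restrictions on $k$ and $S$ ensure that this target is $o(k)$, so that such a list exists.

**Proof:** Choose $0<\beta\le1/100$ with $(1-\beta)(1+\epsilon)>1$. Take $\delta=1/\lceil N^\beta\rceil$ and $\log m=\lceil N^{1/5}\rceil$. Then $H=O(N^{1/5})$, and (1) holds for large $N$.

Since $\log S=\Theta(N^{1-\beta})$, for large $N$ we have $\log S\le\log^5m$ and $CN<(\log S)^{1+\epsilon}$. Counting the happy instances in the returned list therefore separates the two cases of Theorem 1. This contradicts SH as before. □

## 4 A Matching Algorithm for the MaxDL Problem

Call a set $X\subseteq\mathcal T$ *realizable* if some decision list makes all of $X$ happy. Subsets of realizable sets are realizable. Our algorithm tests a polynomial number of candidate sets.

### 4.1 Testing a Set of Instances

The greedy procedure of Rivest (1987) tests realizability. While $X$ is nonempty, it finds a rule that covers some instance of $X$ and is correct on every instance of $X$ that it covers. It appends that rule to the list and deletes the covered instances from $X$.

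If $X$ becomes empty, the list realizes the original set. Conversely, suppose that a list $L$ realizes the original set. At any stage, the first rule of $L$ covering a remaining instance is a valid choice. So the procedure cannot get stuck.

### 4.2 Choosing the Candidate Sets

**Theorem 2** *Given $1\le k<m$ with $k\le\mathrm{OPT}$, a deterministic polynomial-time algorithm finds a list with at least*
$$x=\Big\lfloor\min\Big\{\frac k4,\ \frac{\ln S}{\ln(m/k)}\Big\}\Big\rfloor$$
*happy instances. Consequently, MaxDL can be approximated within $\max\{8,\,m/\ln S\}=O(m/\log m)$.*

**Proof:** Assume that $x\ge1$, and put $\lambda=\ln(m/k)$. For the analysis, fix a realizable set $G$ of size $k$.

Suppose first that $k\le3m/4$. Arrange the instances in a cycle and let $y=\lceil xm/k\rceil$. By averaging, some window of $y$ consecutive instances contains at least $x$ members of $G$. Test all $x$-element subsets of all windows. Since $\ln(2e)\le6\lambda$, the number of subsets per window is at most
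$$(ey/x)^x\le(2em/k)^x\le e^{7\lambda x}\le S^7.$$

Now suppose that $k>3m/4$. Let $w=\lfloor m/(2(m-k))\rfloor$, so that $1/(4\lambda)\le w\le m/2$. Form $J=\lfloor m/w\rfloor$ disjoint chunks of $w$ instances. Since $J\ge2(m-k)$, at least half of the chunks lie inside $G$.

Arrange the chunks in a cycle and let $y=\min\{J,2\lceil x/w\rceil\}$. Some window of $y$ chunks has at least $y/2$ chunks inside $G$. These contain at least $yw/2\ge\min\{m/4,x\}=x$ instances. Test all unions of chunks within each window. The number of unions per window is $2^y\le4\cdot2^{8\lambda x}\le4S^6$.

For the approximation factor, run the algorithm for every $k$, also test $\mathcal T$ and all singletons, and keep the best list. This is optimal if $\mathrm{OPT}\in\{0,m\}$. Otherwise, with $k=\mathrm{OPT}$, it finds at least $\frac12\min\{k/4,(\ln S)/\lambda\}$ happy instances. The factor follows from $k\ln(m/k)\le m/e$. □

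## 5 Conclusions

Under SH, the best polynomial-time approximation factor for MaxDL is $m/(\log m)^{1+o(1)}$. The lower bound holds even when a nearly perfect ordering exists. In the worst case, little can be gained over selecting a small set of instances and fitting it exactly. It remains open to derandomize the reductions and to determine the best factor as a function of the number of rules alone.

## A Hardness of the MaxDL Problem under Weaker Assumptions

In this section we apply the framework of §3.1 to known PCPs. The following form of Lemma 1 is convenient.

**Lemma 4** *Let $\eta\in(0,1)$, $m\ge4$ and $M\ge(400q/\eta)\ln(qm^2)$. Apply Figure 1 with a power of two $\rho\in[\eta/(400q),\eta/(200q)]$. Each conclusion below holds with probability at least $0.99$.*

*(a) If some assignment passes with probability at least $1-\eta/200$, then $\mathrm{OPT}\ge(1-\eta)m$.*

*(b) If every assignment passes with probability at most $M^{-q}m^{-2}$, then $\mathrm{OPT}<(b+1)M|P|+7$.*

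**Proof:** In case (a), Lemma 1(a) gives $\mathbb E[m-\mathrm{OPT}]\le\eta m/100$, and Markov's inequality applies.

In case (b), fix a menu system of width $M$. Choose an independent uniform value from each nonempty menu, and arbitrary values elsewhere. A view that never strays is matched with probability at least $M^{-q}$. The system is therefore $(M,1,m^{-2})$-sound. Also $qe^{-\rho M}\le m^{-2}$, so Lemma 1(b) applies with $z=1$. □

**Theorem 3** *Let $\eta,\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes $\mathrm{OPT}\ge(1-\eta)m$ from $\mathrm{OPT}\le m^\epsilon$.*

**Proof:** Dinur et al. (2011) give a constant $D$ and a polynomial-time reduction from formulas of size $N$ to constraint systems with the following properties. Each constraint reads at most $D$ positions of $b=O(\sqrt{\log N})$ bits. For a satisfiable formula, all constraints can be satisfied. Otherwise, at most a fraction $2^{-\sqrt{\log N}}$ can be satisfied.

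Let $m=N^a$ for an integer constant $a$. A test is the conjunction of $t=\lceil4\log m/\sqrt{\log N}\rceil$ independent random constraints. It reads at most $q=Dt$ positions and has at most $2^{bq}=\mathrm{poly}(N)$ views.

Take $M=\lfloor2^{\sqrt{\log N}/(2D)}\rfloor$, which meets the condition of Lemma 4 for large $N$. In the unsatisfiable case, every assignment passes with probability at most $2^{-t\sqrt{\log N}}\le M^{-q}m^{-2}$. Lemma 4 then bounds $\mathrm{OPT}$ by $N^c$, with $c$ independent of $a$. Choose $a\ge c/\epsilon$. □

The next theorem also keeps the number of rules close to $m$. It uses the graph test of Samorodnitsky and Trevisan (2000) on Hadamard codes, as in Khot (2001), with the analysis of Håstad and Wigderson (2003). We use symbols of many bits so that Lemma 4 applies.

**Theorem 4** *Let $\eta,\epsilon\in(0,1)$ and $0<\theta\le1/3$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no polynomial-time algorithm distinguishes*
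$$\mathrm{OPT}\ge(1-\eta)m\qquad\text{from}\qquad \mathrm{OPT}\le2^{(\log m)^{2\theta+\epsilon}}$$
*on inputs with $m\le n\le m\,2^{(\log m)^{1-\theta+\epsilon}}$.*

Taking $\epsilon<\theta$ with both small gives the second row of Table 1. Taking $\theta=1/3$ gives the factor $n/2^{(\log n)^{2/3+\epsilon}}$ for every $\epsilon>0$.

**Proof:** Khot and Ponnuswami (2006) reduce 3SAT in quasi-polynomial time to linear systems over $\mathbb F_2$ with three variables per equation and at most $N$ variables and equations. In the satisfiable case, some assignment violates at most a fraction $2^{-\Omega(\sqrt{\log N})}$ of the equations. Otherwise, every assignment violates a fraction $\Omega(\log^{-3}N)$.

Fix a constant $a>8/\epsilon$ and put
$$b=\lceil\log N\rceil,\qquad h=\lceil b^{a\theta}\rceil,\qquad t=\lceil b^{a(1-2\theta)}\rceil.$$

*The game.* One prover receives a tuple $U$ of $u$ independent uniform equations. A second prover receives a tuple $V$ containing one random variable from each equation. The first answers with a solution of each equation, encoded by the values $\xi\in\mathbb F_2^{2u}$ of the first two variables of each. This determines values $E\xi+v$ for $V$, where the matrix $E$ and the vector $v$ depend on $(U,V)$. The provers win if the second answers with these values.

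Rao (2011) shows that $u$-fold repetition of a projection game of value at most $1-\zeta$ has value at most $2^{-\Omega(\zeta^2u)}$. So we can choose $u=\Theta(h^2b^7)$ such that our game has value at most $2^{-2bh^2}$ in the unsatisfiable case.

*The tests.* The positions are the pairs $(U,X)$ with $X\in\mathbb F_2^{b\times2u}$ and the pairs $(V,Y)$ with $Y\in\mathbb F_2^{b\times u}$. Values lie in $\mathbb F_2^b$. Thus $\log|P|=O(bu)$.

A *check* draws $V$, and then draws $U_1,\dots,U_h$ independently conditioned on $V$. Let $E_i,v_i$ belong to $(U_i,V)$. The check also draws uniform matrices $X_1,\dots,X_h$ and $Y_1,\dots,Y_h$. It accepts an assignment $f$ if all of the vectors
$$W_{ij}=f(U_i,X_i+Y_jE_i)+Y_jv_i+f(U_i,X_i)+f(V,Y_j)$$
are zero.

A test is the conjunction of $t$ independent checks. It reads at most $q=3h^2t$ positions. It has at most $2^{2bht}$ views, because the values at the positions $(U_i,X_i)$ and $(V,Y_j)$ determine the rest.

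*Satisfiable case.* Take the best assignment to the linear system. Let $\xi_U$ be its values on the first two variables of each equation of $U$, and let $\xi_V$ be its values on $V$. Put $f(U,X)=X\xi_U$ and $f(V,Y)=Y\xi_V$. A test passes whenever all $hut$ of its equations are satisfied. Each of these is uniformly distributed and $hut=\mathrm{polylog}\,N$, so this has probability $1-o(1)$.

*Unsatisfiable case.* Fix $f$. The acceptance probability of a check is the average, over $\chi\in(\mathbb F_2^b)^{h\times h}$, of
$$\mathbb E\,(-1)^{\sum_{i,j}\chi_{ij}\cdot W_{ij}}. \tag{3}$$
Let $\chi\ne0$. By symmetry, assume that $\chi_{11}\ne0$. Write $U,X,Y,E,v$ for $U_1,X_1,Y_1,E_1,v_1$. Let $\omega$ denote the choices $U_i,X_i,Y_i$ with $i>1$. Given $V$, these are independent of $U$.

For fixed $U,V,\omega$, the expectation in (3) has the form
$$\mathbb E_{X,Y}\big[F_U(X+YE)\,(-1)^{\chi_{11}\cdot Yv}\,G(X)\,J_{V,\omega}(Y)\big].$$
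Here $F_U(X)=(-1)^{\chi_{11}\cdot f(U,X)}$. The function $J_{V,\omega}$ collects the term $f(V,Y)$ of $W_{11}$ and the vectors $W_{i1}$ with $i>1$, so it does not depend on $U$. The function $G$ collects all remaining terms. All three functions take values $\pm1$.

By Fourier expansion, this expectation equals
$$\sum_{\Xi}\widehat F_U(\Xi)\,\widehat G(\Xi)\,\widehat J_{V,\omega}(\Xi E^{\top}+\chi_{11}v^{\top}).$$
By Cauchy–Schwarz and Parseval, its square is at most
$$\sum_\Xi\widehat F_U(\Xi)^2\,\widehat J_{V,\omega}(\Xi E^\top+\chi_{11}v^\top)^2. \tag{4}$$

Consider the following strategy for the game. The first prover samples a matrix from the distribution $\widehat F_U^{\,2}$. The second samples $\omega$, and then a matrix from $\widehat J_{V,\omega}^{\,2}$. Each answers with the row indexed by the first nonzero coordinate of $\chi_{11}$. They win with probability at least the mean of (4).

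By Jensen's inequality, (3) therefore has absolute value at most $2^{-bh^2}$. Adding the contribution of $\chi=0$, a check accepts with probability at most $2^{1-bh^2}$. For $b\ge4$, a test accepts with probability at most $2^{-3bh^2t/4}$.

*Parameters.* Take $m=2^{\lfloor bh^2t/4\rfloor}$ and $M=\lfloor2^{b/12}\rfloor$. Then $2^{-3bh^2t/4}\le M^{-q}m^{-2}$. Both $q$ and $\log m$ are polylogarithmic in $N$, so Lemma 4 applies for large $N$.

We have $\log m=\Theta(b^{a+1})$. The logarithm of the bound in Lemma 4(b) is
$$O(bu)=O(b^{2a\theta+8})=o\big((\log m)^{2\theta+\epsilon}\big).$$
Add rules covering nothing, if necessary, so that $n\ge m$. Then
$$\log(n/m)\le2bht=O(b^{a(1-\theta)+1})=o\big((\log m)^{1-\theta+\epsilon}\big).$$
The whole reduction runs in quasi-polynomial time, which proves the theorem. □
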